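# Sparse coding for transfer learning from one example per task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to learn for regression tasks that are approximately $s$-sparse in an unknown dictionary of $K$ atoms. The training tasks are too small to be solved, even if the dictionary were known. We give a polynomial time method which uses one example per training task and then learns a new task from $s^{2+\kappa}\,\mathrm{polylog}\,K$ examples, for any fixed $\kappa>0$. The dictionary may be coherent and overcomplete, and the supports of the codes may be arbitrarily dependent, provided that the code coefficients are uncorrelated. We also prove that the square is unavoidable. If the training tasks have at most $\sqrt s$ examples, every learner needs $s^{2-o(1)}$ examples of the new task, even with unlimited computation and $\exp(s^{o(1)})$ training tasks. The sample size of the Lasso, essentially $s$, becomes attainable only when the training tasks themselves have essentially $s$ examples.

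## 1 Introduction

A predictor which combines $s$ out of $K$ known features can be learned by the Lasso from about $s\ln K$ examples. Maurer, Pontil and Romera-Paredes (2013) showed that the features need not be known. In the learning to learn model of Baxter (2000), they can be estimated as a dictionary from $T$ training tasks of $m$ examples each. One term of their bound does not decrease with $T$. For isotropic inputs it is at least of order $\alpha\sqrt{\ln K/m}$, where $\alpha$ bounds the $\ell_1$-norm of the codes, and $\alpha\approx\sqrt s$ for tasks of unit norm. Their guarantee therefore requires training tasks which are large enough to be solved once the dictionary is given.

We ask what can be transferred when the tasks are smaller than this. To do so we separate the size $m$ of the training tasks from the number $n$ of examples needed on a new task. For Gaussian inputs, uncorrelated codes, constant accuracy and quasi-polynomially many training tasks, we obtain the following worst-case answer, up to logarithmic factors.

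| Examples per training task | Examples needed on a new task |
|---|---|
| $1\le m\le\sqrt s$ | $s^2$ |
| $\sqrt s<m<s$ | between $s^3/m^2$ and $s^2$ |
| $m\ge s$ | $s$ |

The last line is the regime of Maurer et al. (2013). The first two are new. A single example per task already removes all polynomial dependence of $n$ on the dimension and on $K$, and $\sqrt s$ examples per task do essentially no better. With polynomially many tasks and polynomial time, the upper bound $s^2$ becomes $s^{2+\kappa}$.

Whether many small tasks can replace a few large ones was asked by Kong et al. (2020). They treat mixtures of $K$ regressions, the case $s=1$, using some tasks with about $\sqrt K$ examples. Diakonikolas and Kane (2024) estimate the density of such mixtures from single examples. A shared subspace can also be estimated from one example per task (Tripuraneni et al., 2021; see also Even and Massoulié, 2025, and, for classification from few examples, Aliakbarpour et al., 2024). A new task then costs the dimension of the subspace, which for a dictionary may be $K$.

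Work on dictionary learning from incomplete measurements (Gleichman and Eldar, 2011; Aghagolzadeh and Radha, 2015; Nguyen et al., 2018) aims to recover the dictionary, under conditions which make this possible. Our method does not identify the dictionary. In this respect it is closer to Hazan and Ma (2016) and Bhaskara and Tai (2019), who work with fully observed signals. A factor $K^{1/p}$ at degree $p$ appears in the first of these papers, and a squared sparsity in the algorithmic guarantee of the second. In our problem the square is a statistical barrier.

We borrow several tools. The compressed estimation of moment tensors in our training stage is due to Liu and Li (2022) and Diakonikolas and Kane (2024). Our transfer stage is a multilinear variant of the $p$-norm algorithms (Grove et al., 2001), and its geometry is that of the centroid bodies of Lutwak and Zhang (1997). Our lower bound belongs to the tradition of moment matching (Lepski et al., 1999; Diakonikolas et al., 2017).

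Section 2 describes the model and the method. Section 3 states the bounds and discusses their consequences, and Section 4 lists what remains open. All proofs are in the appendix.

## 2 Method

We use the following notation.

- An *environment* is a probability measure $\rho$ on the unit ball $W$ of $\mathbb R^d$. A task $w\sim\rho$ generates independent examples $(x,y)$, with $x\sim\mathcal N(0,I)$ and $y=\langle w,x\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, $0\le\sigma\le1$. For $\sigma=0$ this is equivalent, by rescaling the examples, to the model in Section 3.3 of Maurer et al. (2013).

- A *learner* sees $m$ examples from each of $T$ independent training tasks and $n$ examples from a new task $w$, and returns $\hat w$. Its *transfer risk* is $R_\rho=\mathbb E\|\hat w-w\|^2$, with the expectation over everything. This is the expected excess square loss.

- $\mathcal D_K$ is the set of $d\times K$ matrices whose columns, the atoms, have norm at most one. The sparse coding benchmark is
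$$R_{\rm opt}=\min_{D\in\mathcal D_K}\mathbb E\min_{\|\gamma\|_1\le\alpha}\|w-D\gamma\|^2 .$$
We assume $K\ge3$.

- A *code* is a square integrable random vector $\gamma\in\mathbb R^K$, jointly distributed with $w$. It is $s$-sparse if it has at most $s$ nonzero entries almost surely. Discard the coordinates which vanish almost surely, and form the matrix with entries $\mathbb E\gamma_k\gamma_l/(\mathbb E\gamma_k^2\,\mathbb E\gamma_l^2)^{1/2}$. We write $\delta(\gamma)$ for its distance to the identity in operator norm, and call the code *uncorrelated* if $\delta(\gamma)=0$.

The method has two parameters, an even integer $p\ge2$ and a radius $\beta>0$. What it transfers is an estimate $\hat M$ of the moment tensor $M=\mathbb E\,w^{\otimes p}$.

**Training stage.** From one example $(x,y)$ of a task $w$, and an auxiliary vector $\zeta\sim\mathcal N(0,I)$, form
$$\xi_k=\frac{y^k}{k!}\,\mathrm{Re}\,(x+\mathrm i\zeta)^{\otimes k}. \tag{1}$$
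This is an unbiased estimate of $w^{\otimes k}$. We regard tensors of order $2j$ as operators on $(\mathbb R^d)^{\otimes j}$. Put $L=3p^4(5n)^{4p}$ and $T'=9^{2p}L^4d^2$, and let $P_0$ be the identity on $\mathbb R$. For $j=1,\dots,p/2$:

1. Let $Q_j=P_{j-1}\otimes I_d$.
2. Let $\hat S_j$ be the symmetric part of the average of $Q_j\xi_{2j}Q_j$ over $T'$ fresh tasks.
3. Let $P_j$ be the projection onto the $L$ leading eigenvectors of $\hat S_j$ within the range of $Q_j$. If $Q_j$ has rank at most $L$, take $P_j=Q_j$.

The output is $\hat M=\hat S_{p/2}$, read as a $p$-linear form.

**Transfer stage.** Put $\nu=15p^{3/2}\sqrt n$ and $\lambda=10\beta\nu(5\nu)^{-p}$. Start with $\theta^1=\dots=\theta^p=0$ in $\mathbb R^d$. For the examples $(x_i,y_i)$, $i=1,\dots,n$, of the new task:

1. Compute the vector $z_i=\frac\lambda p\sum_{l=1}^p\hat M(\theta^1,\dots,\theta^{l-1},\cdot\,,\theta^{l+1},\dots,\theta^p)$ and its Euclidean projection $u_i$ onto $W$.
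2. Draw $l_i$ uniformly from $\{1,\dots,p\}$ and add $g_i=(y_i-\langle u_i,x_i\rangle)x_i$ to $\theta^{l_i}$.

The output is $\hat w=\frac1n\sum_iu_i$.

The number of tasks used is $pT'/2\le T_0:=d^2(12n)^{16p}$. No tensor is stored in full. An orthonormal basis for the range of $P_j$ is stored as an $L\times Ld$ matrix (or a smaller one), relative to the basis for the range of $P_{j-1}\otimes I_d$. The projection of a product tensor is then computed one factor at a time, and both stages need only such projections. The running time is therefore polynomial in $T_0$, counting real arithmetic and treating eigendecomposition as a polynomial time operation.

## 3 Learning bounds

We first bound the risk of this method and then show that its dependence on the sparsity cannot be improved. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Learning to learn from one example per task

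**Theorem 1.** *Let $\rho$ be any environment, $m=1$ and $T\ge d^2(12n)^{16p}$.*

*(i) If $\beta=sK^{1/p}$, then for every $d\times K$ matrix $D$ and every $s$-sparse code $\gamma$,*
$$R_\rho\le\mathbb E\|w-D\gamma\|^2+\delta(\gamma)^2+300\,p^{5/2}\,\frac{sK^{1/p}}{\sqrt n}.$$

*(ii) If $\beta=6^JK^{1/p}$ for an integer $J\ge1$, then for every $\alpha>0$,*
$$R_\rho\le\Big(\sqrt{R_{\rm opt}}+\frac\alpha J\Big)^2+300\,p^{5/2}\,\frac{6^JK^{1/p}}{\sqrt n}.$$

The theorem has the following consequences.

1. Taking $p\approx\ln K$ in (i), the last term is at most $\varepsilon$ for $n=Cs^2\varepsilon^{-2}\ln^5K$. The number of tasks and the running time are then quasi-polynomial.

2. They become polynomial at a small cost. Fix $\kappa,\varepsilon\in(0,1]$, put $\Lambda=2(s/\varepsilon)\ln K$, and let $p$ be the least even integer with $K^{2/p}\le\Lambda^\kappa$. The last term in (i) is at most $\varepsilon$ for some
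$$n=O_\kappa\big((s/\varepsilon)^{2+\kappa}\ln^6K\big).$$
Since $12n\le\Lambda^{O_\kappa(1)}$ and $\Lambda^p\le\Lambda^2K^{2/\kappa}$, we have $T_0\le d^2(sK/\varepsilon)^{O_\kappa(1)}$. The exponent is large, and we do not claim that the method is practical.

3. Part (i) makes no assumption on the dictionary and does not require the tasks to be exactly sparse. A code is uncorrelated whenever its signs are pairwise independent and symmetric given its magnitudes, however the supports and magnitudes are distributed. This includes the codes in the synthetic experiment of Maurer et al. (2013). Every $1$-sparse code is uncorrelated, so mixtures of $K$ regressions are covered with no condition on separation or mixing weights.

4. Part (ii) makes no assumption on the codes either. For fixed $\alpha$ and $\varepsilon$, choose $p$ as in Remark 2, with $6^J$ in place of $s$. Then in every environment the risk $R_{\rm opt}+\varepsilon$ is attained with $n=O(\ln^6K)$, from $\mathrm{poly}(d,K)$ single examples and in polynomial time. The dependence on $\alpha/\varepsilon$ is exponential.

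The proof, in Section B.1, uses the centroid body of $\rho$, the convex set with support function $\theta\mapsto(\mathbb E\langle w,\theta\rangle^p)^{1/p}$. This set is determined by $M$. We show that it can stand in for every sparse dictionary at once, after enlargement by the factor $sK^{1/p}$.

### 3.2 The square is necessary

Let $\mathfrak E_s$ be the class of environments in dimension $d=s^4$ for which $w=D\gamma$ almost surely, where $D\in\mathcal D_K$, $K=s^4$, and $\gamma$ is an uncorrelated $s$-sparse code with $\|\gamma\|\le1$. On this class $R_{\rm opt}=0$ for $\alpha=\sqrt s$, and the first two terms in Theorem 1(i) vanish.

**Theorem 2.** *Let $s\ge2$, $m,T\ge1$ and $H=\min\{s,s^2/m^2\}$. Suppose that*
$$H\ge C\ln^8(sT)\qquad\text{and}\qquad n\le\frac{c\,sH}{\ln^7(sT)}.$$
*Then for every noise level, including $\sigma=0$, and every learner, there is $\rho\in\mathfrak E_s$ with $R_\rho>1/20$.*

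We make two comments.

1. The learner may use unlimited computation and need not output a dictionary. The number of tasks enters only through its logarithm.

2. The hard environment has about $s$ blocks of coordinates, each of dimension $N\approx H$. A typical task uses one random atom in every block. Occasionally a block holds a dense vector instead, which we call a mask. The law of the masks is tuned to cancel the information that the atoms leave in small samples. A mask fits in the unit ball if $N\lesssim s$, and it escapes detection from $m$ examples if $N\lesssim s^2/m^2$. Having learned nothing about the atoms, the learner faces a new task with about $sN$ degrees of freedom.

For comparison we record the bound for large training tasks in the present model. It follows the argument of Maurer et al. (2013), and we claim no novelty for it.

**Proposition 3.** *If $m,n\ge\ln K$, there is a learner such that, for every environment,*
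$$R_\rho\le R_{\rm opt}+C\alpha\sqrt{\frac{\ln K}{\min\{m,n\}}}+C\alpha(\alpha+\sqrt d)K\sqrt{\frac dT}.$$

Let $n^*$ be the least $n$ for which some learner has $R_\rho\le1/20$ for all $\rho\in\mathfrak E_s$.

**Corollary 4.** *Let $s\to\infty$ and $\exp(C\ln^2s)\le T\le\exp(s^{o(1)})$.*

*(a) If $1\le m\le\sqrt s$, then $cs^2/\ln^7T\le n^*\le Cs^2\ln^5s$.*

*(b) If $m=\lfloor s^\mu\rfloor$ with $1/2<\mu<1$ fixed, then $n^*\ge s^{3-2\mu-o(1)}$.*

*(c) If $m\ge Cs\ln s$, then $s/2\le n^*\le Cs\ln s$.*

### 3.3 Connection to sparse coding with missing pixels

Gaussian inputs are needed in Theorem 1 only to reach $m=1$. Let $W$ be any known closed convex subset of the unit ball which contains $0$ and the tasks. Suppose that for every task $w$, all $u,v\in W$ and all $p\ge2$, the vector $g=(y-\langle u,x\rangle)x$ satisfies
$$\mathbb Eg=w-u,\qquad\mathbb Egg^\top\preceq25I,\qquad(\mathbb E|\langle g,v\rangle|^p)^{1/p}\le5p. \tag{2}$$
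Then the risk bounds of Theorem 1 hold with $m=p$, if (1) is replaced by $\xi_k=(y_1x_1)\otimes\dots\otimes(y_kx_k)$. The proof in the appendix covers both cases.

An instance is the missing pixel problem, which Maurer et al. (2013) study experimentally. An image with $d$ grey levels is a task in $W=[0,1]^d/\sqrt d$. An example is $x=\sqrt d\,e_i$ and $y=\langle w,x\rangle$, for a uniformly random pixel $i$. Condition (2) holds, and $\|\hat w-w\|^2$ is the mean square error per pixel. So $O_\kappa(\ln K)$ pixels per training image suffice. A new image is completed from $O_\kappa((s/\varepsilon)^{2+\kappa}\ln^6K)$ pixels, to within $\varepsilon$ of the error of the best uncorrelated $s$-sparse coding of the fully observed images.

## 4 Summary

The benefit of a shared sparse dictionary survives when each training task supplies a single example. For uncorrelated codes the price is that the sparsity is squared, and this price is optimal for all training tasks of up to $\sqrt s$ examples.

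We leave two questions open. For $\sqrt s\ll m\ll s$ our bounds do not match, and we conjecture that the lower bound $s^3/m^2$ is correct. For strongly correlated codes we do not know whether the exponential dependence on $\alpha$ in Theorem 1(ii) is necessary.

# Appendix

## A Notation and tools

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. For real random variables, $\|\cdot\|_p$ is the $L_p$-norm. For signed measures, $\|\cdot\|_1$ is the total mass of the absolute value.

### A.1 Moment and concentration inequalities

If $X_1,\dots,X_n$ are martingale differences and $p\ge2$, then (Rio, 2009)
$$\Big\|\sum_iX_i\Big\|_p^2\le(p-1)\sum_i\|X_i\|_p^2. \tag{3}$$

We also use four standard Gaussian facts.

- **(G1)** A polynomial $F$ of degree at most $k$ in Gaussian variables satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$ (Janson, 1997).
- **(G2)** $\Pr\{\chi^2_N>2N\}\le e^{-N/8}$.
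- **(G3)** For $m\le B$, the least singular value of a standard Gaussian $m\times B$ matrix is at least $\sqrt B-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G4)** Consider a centred sum of $N$ independent products of two centred Gaussians of variance at most $2$. For $1\le q\le N$, it exceeds $C\sqrt{Nq}$ in absolute value with probability at most $2e^{-q}$. For $N\ge\ln K$, the expected largest absolute value of $K$ such sums is at most $C\sqrt{N\ln K}$. Both statements follow from Bernstein's inequality (Vershynin, 2018).

The Gaussian model satisfies (2). Indeed $y-\langle u,x\rangle$ is a centred Gaussian of variance at most $5$, so Cauchy–Schwarz gives $\mathbb E\langle g,v\rangle^2\le15\|v\|^2$ and $\|\langle g,v\rangle\|_p\le\sqrt5\,(2p-1)\|v\|$.

### A.2 The centroid norm

For $\theta,f\in\mathbb R^d$ put
$$|\theta|_\rho=\big(\mathbb E_{v\sim\rho}\langle v,\theta\rangle^p\big)^{1/p},\qquad\|f\|_*=\inf\{t\ge0:\langle f,\theta\rangle\le t|\theta|_\rho\text{ for all }\theta\}.$$
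Let $p'=p/(p-1)$. By Hölder's inequality, every real random variable $\varphi$ jointly distributed with $w\sim\rho$ satisfies
$$\|\mathbb E[\varphi w]\|_*\le\|\varphi\|_{p'}. \tag{4}$$

### A.3 Extrapolation of Gaussian covariances

For an integer $q\ge1$ and $l=1,\dots,q$ define
$$t_l=ql^2,\qquad\omega_l=2(-1)^{l+1}\binom{2q}{q+l}\Big/\binom{2q}{q},$$
and put $t_0=0$. Then $\sum_l|\omega_l|\le2q$.

**Lemma 5.** *If $E$ is a symmetric matrix with $\|E\|\le1/(4q^3)$, then*
$$\Big\|\mathcal N(0,I)-\sum_{l=1}^q\omega_l\,\mathcal N(0,I+t_lE)\Big\|_1\le6q2^{-q}.$$

*Proof.* Let $\phi$ be a polynomial of degree less than $q$. The central difference of order $2q$ of $l\mapsto\phi(ql^2)$ vanishes, which says that $\phi(0)=\sum_l\omega_l\phi(t_l)$.

Diagonalize $E$, with eigenvalues $\lambda_i$. For complex $z$ with $|z|\le2q^3$ put $\zeta_i=1+z\lambda_i$, so that $\mathrm{Re}\,\zeta_i\ge1/2$. The function
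$$F_z(y)=\prod_i(2\pi\zeta_i)^{-1/2}e^{-y_i^2/(2\zeta_i)}$$
is analytic in $z$, and for real $z$ it is the density of $\mathcal N(0,I+zE)$. Moreover
$$\int|F_z|=\prod_i\Big(1+\frac{(\mathrm{Im}\,\zeta_i)^2}{(\mathrm{Re}\,\zeta_i)^2}\Big)^{1/4}\le e^{|z|^2\|E\|^2}\le e^{1/4}.$$
By Cauchy's formula, the $j$-th Taylor coefficient at $0$ has $L_1$-norm at most $e^{1/4}(2q^3)^{-j}$. Since $t_l\le q^3$, the terms of degree at least $q$ in $F_{t_l}$ have total norm at most $3\cdot2^{-q}$. The terms of lower degree cancel in $F_0-\sum_l\omega_lF_{t_l}$. ∎

## B Proofs

### B.1 Upper bound

Theorem 1 is a consequence of the following inequality, which does not mention dictionaries, and of Lemma 9 below.

**Theorem 6.** *Let $f$ be a random vector, jointly distributed with $w$, such that $\mathbb E\|f\|_*^2\le\beta^2$. If $T\ge T_0$, the method satisfies*
$$R_\rho\le\mathbb E\|w-f\|^2+300\,p^{5/2}\beta/\sqrt n.$$

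We first analyse the training stage.

**Lemma 7.** *(i) Let $g_1,g_2,\dots$ be an adapted sequence with $\mathbb E[g_ig_i^\top\mid\text{past}]\preceq25I$. For distinct $i_1,\dots,i_k$ and every fixed tensor $A$,*
$$\mathbb E\langle A,g_{i_1}\otimes\dots\otimes g_{i_k}\rangle^2\le25^k\|A\|^2.$$

*(ii) Both the estimator (1) and that of Section 3.3 satisfy $\mathbb E[\xi_k\mid w]=w^{\otimes k}$ and $\mathbb E\langle A,\xi_k\rangle^2\le9^{2k}\|A\|^2$.*

*Proof.* (i) Condition on the past of the largest index. The conditional expectation is at most $25$ times the squared norm of the contraction of $A$ with the other $k-1$ vectors. Apply induction to each coordinate of this contraction.

(ii) For the product estimator, use (i) and (2) with $u=0$.

For (1), let $v$ be a unit vector. Then $\mathbb E_\zeta\langle v,x+\mathrm i\zeta\rangle^k=\mathrm{He}_k(\langle v,x\rangle)$, the monic Hermite polynomial. Gaussian integration by parts gives $\mathbb E[y^k\mathrm{He}_k(\langle v,x\rangle)\mid w]=k!\langle w,v\rangle^k$. A symmetric tensor is determined by its inner products with the tensors $v^{\otimes k}$, so $\xi_k$ is unbiased.

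Put $F=\langle A,(x+\mathrm i\zeta)^{\otimes k}\rangle$. Wick's formula gives $\mathbb E|F|^2\le2^kk!\|A\|^2$, and hence $\|\mathrm{Re}\,F\|_4^2\le6^kk!\|A\|^2$ by (G1). Given $w$, the label $y$ is a centred Gaussian of variance at most $2$, so $\mathbb Ey^{4k}\le(4k)^{2k}$. By Cauchy–Schwarz,
$$\mathbb E\langle A,\xi_k\rangle^2\le\frac{(24k)^k}{k!}\|A\|^2\le(24e)^k\|A\|^2\le9^{2k}\|A\|^2.\qquad∎$$

**Lemma 8.** $\mathbb E\|\hat M-M\|\le(5n)^{-p}$.

*Proof.* Let $r=p/2$ and $S_j=\mathbb E\,w^{\otimes j}(w^{\otimes j})^\top$. Then $S_j\succeq0$, $\mathrm{tr}\,S_j\le1$ and $S_r=M$. Put $\epsilon_j=\|\hat S_j-Q_jS_jQ_j\|$. The projection $Q_j$ has rank at most $Ld$ and is independent of the tasks used in step $j$. Applying Lemma 7(ii) to each entry in an orthonormal basis of its range gives
$$\mathbb E\epsilon_j\le Ld\,9^p/\sqrt{T'}=1/L.$$

Let $\Pi_j=Q_j-P_j$. The $(L+1)$-st eigenvalue of $Q_jS_jQ_j$ is at most $1/L$. By Weyl's inequality, $\Pi_jS_j\Pi_j$ therefore has operator norm at most $1/L+2\epsilon_j$. Its trace is at most one. With $w'$ an independent copy of $w$,
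$$
\begin{aligned}
\|(\Pi_j\otimes I)S_r\|^2&=\mathbb E\,\langle\Pi_jw^{\otimes j},w'^{\otimes j}\rangle\langle w,w'\rangle^{p-j}\\
&\le\big(\mathbb E\langle\Pi_jw^{\otimes j},w'^{\otimes j}\rangle^2\big)^{1/2}=\|\Pi_jS_j\Pi_j\|\le(1/L+2\epsilon_j)^{1/2}.
\end{aligned}
$$
Now $I-Q_r=\sum_{j<r}\Pi_j\otimes I$ by telescoping, and $\|S_r-Q_rS_rQ_r\|\le2\|(I-Q_r)S_r\|$. Jensen's inequality gives
$$\mathbb E\|\hat M-M\|\le1/L+2(r-1)(3/L)^{1/4}\le p(3/L)^{1/4}=(5n)^{-p}.\qquad∎$$

*Proof of Theorem 6.* Draw $(w,f)$ independently of the training data, and then draw the examples of $w$. The past at step $i$ consists of $\hat M$, $w$, $f$ and the first $i-1$ steps. Put
$$r_i=w-u_i=\mathbb E[g_i\mid\text{past}],\qquad\Theta=\frac1p\sum_{i=1}^nr_i.$$
Let $\hat\Phi=\hat M(\theta^1,\dots,\theta^p)$ and $\Phi=M(\theta^1,\dots,\theta^p)$, evaluated after the last step.

*Reduction to the potential.* Since $w\in W$ and $u_i$ is the projection of $z_i$, we have $\langle r_i,z_i-u_i\rangle\le0$. Hence
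$$\|w-u_i\|^2-\|w-f\|^2\le2\langle r_i,f-u_i\rangle\le2\langle r_i,f-z_i\rangle.$$
Each step changes only one argument of the multilinear form $\hat M$. The conditional expectation of the resulting increment is exactly $\langle r_i,z_i\rangle/\lambda$. Summing over $i$ and using convexity,
$$n\big(R_\rho-\mathbb E\|w-f\|^2\big)\le2\,\mathbb E\big[p\langle\Theta,f\rangle-\lambda\hat\Phi\big]. \tag{5}$$

*The estimation error.* The tensor $\theta^1\otimes\dots\otimes\theta^p$ is the sum of $g_{i_1}\otimes\dots\otimes g_{i_p}$ over a subset of the at most $n^p$ tuples of distinct indices. Apply the triangle inequality, then Lemma 7(i) conditionally on $\hat M$, and then Lemma 8. This gives
$$\mathbb E|\hat\Phi-\Phi|\le(5n)^p\,\mathbb E\|\hat M-M\|\le1. \tag{6}$$

*The true potential.* Fix $v\in W$ and put $a=\langle v,\Theta\rangle$ and $b=\max_l|\langle v,\theta^l-\Theta\rangle|$. We claim that
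$$\prod_l\langle v,\theta^l\rangle\ge(a/2)^p-(4b)^p.$$
If $|a|\ge2b$, all factors have the sign of $a$ and modulus at least $|a|/2$, and $p$ is even. Otherwise the product is at least $-(3b)^p$, while $(a/2)^p\le b^p$. This proves the claim.

The variable $\langle v,\theta^l-\Theta\rangle$ is the sum of the martingale differences $\langle v,g_i1\{l_i=l\}-r_i/p\rangle$. By (2), each has $L_p$-norm at most $10p$. So (3) gives $\mathbb Eb^p\le p(10p^{3/2}\sqrt n)^p\le\nu^p$.

Define $t\ge0$ by $\mathbb E|\Theta|_\rho^p=(10\nu t)^p$. Averaging the claim over $v\sim\rho$ and using (6),
$$\mathbb E\hat\Phi\ge(5\nu t)^p-(4\nu)^p-1\ge(5\nu)^p(t^p-1).$$
Also $\mathbb E\langle\Theta,f\rangle\le\mathbb E\,|\Theta|_\rho\|f\|_*\le10\nu t\beta$. By the choice of $\lambda$, the right side of (5) is at most
$$20\beta\nu(pt-t^p+1)\le20\beta\nu p=300\,p^{5/2}\beta\sqrt n.\qquad∎$$

It remains to turn a sparse representation into a vector of small centroid norm.

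**Lemma 9.** *(i) For every matrix $D$ and $s$-sparse code $\gamma$ there is $f$ with*
$$\mathbb E\|w-f\|^2\le\mathbb E\|w-D\gamma\|^2+\delta(\gamma)^2,\qquad\mathbb E\|f\|_*^2\le s^2K^{2/p}.$$

*(ii) For every $J\ge1$ there is $f$ with $\mathbb E\|w-f\|^2\le(\sqrt{R_{\rm opt}}+\alpha/J)^2$ and $\|f\|_*\le6^JK^{1/p}$.*

*Proof.* We work in the Hilbert space of square integrable random vectors in $\mathbb R^d$. Given real random variables $\psi_k$, define the operators
$$A(v_1,\dots,v_K)=\sum_k\psi_kv_k,\qquad Ph=AA^*h=\sum_k\psi_k\,\mathbb E[\psi_kh].$$

(i) Discard the vanishing coordinates of $\gamma$, and take $\psi_k=\gamma_k/\|\gamma_k\|_2$ and $f=Pw$. The eigenvalues of $A^*A$ are within $\delta(\gamma)$ of one. The same holds for $P$ on the range of $A$, and $P$ vanishes on the orthogonal complement. The range contains $D\gamma$, and $\mathbb E\|w\|^2\le1$. The first inequality follows by Pythagoras' theorem.

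Let $\pi_k=\Pr\{\gamma_k\ne0\}$, so that $\sum_k\pi_k\le s$. Hölder's inequality gives $\|\psi_k\|_{p'}\le\pi_k^{1/2-1/p}$, and then (4) gives $\|f\|_*\le\sum_k|\psi_k|\pi_k^{1/2-1/p}$. At most $s$ terms of this sum are nonzero. By Cauchy–Schwarz and concavity,
$$\mathbb E\|f\|_*^2\le s\sum_k\pi_k^{1-2/p}\le s^2(K/s)^{2/p}.$$

(ii) Let $D$ and $\gamma=\gamma(w)$ attain $R_{\rm opt}$. Take $\pi_k=\mathbb E|\gamma_k|/\alpha+1/K$ and $\psi_k=\gamma_k/(\alpha\sqrt{\pi_k})$. Then $P$ has the symmetric kernel
$$G(w,w')=\sum_k\frac{\gamma_k(w)\gamma_k(w')}{\alpha^2\pi_k},\qquad|G|\le K,\qquad\mathbb E_{w'}|G(w,w')|\le1.$$
Schur's test gives $0\preceq P\preceq I$. Also $\|G(w,\cdot)\|_{p'}\le K^{1/p}$, so $\|Pw\|_*\le K^{1/p}$ pointwise by (4). By the triangle inequality and $\mathbb E_{w'}|G|\le1$, the same bound holds for $P^jw$ for every $j\ge1$.

Let $\phi$ be the Chebyshev-type polynomial of degree $J$ defined by
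$$\phi(\sin^2\vartheta)=\frac{\sin((2J+1)\vartheta)}{(2J+1)\sin\vartheta}.$$
It satisfies $\phi(0)=1$, and on $[0,1]$ we have $|\phi(x)|\le1$ and $\sqrt x\,|\phi(x)|\le1/(2J+1)$. Its $J$ roots are positive. The absolute values of its coefficients therefore sum to
$$\phi(-1)=\frac{\sinh((2J+1)\,\mathrm{arsinh}\,1)}{2J+1}\le6^J.$$
Thus $f=w-\phi(P)w$ satisfies $\|f\|_*\le6^JK^{1/p}$.

Finally, $D\gamma=Av$ for $v_k=\alpha\sqrt{\pi_k}\,De_k$, and $\sum_k\|v_k\|^2\le2\alpha^2$. The operator $\phi(P)A$ has norm at most $1/(2J+1)$. Writing $w-f=\phi(P)(w-D\gamma)+\phi(P)Av$, we obtain
$$(\mathbb E\|w-f\|^2)^{1/2}\le\sqrt{R_{\rm opt}}+\frac{\sqrt2\,\alpha}{2J+1}\le\sqrt{R_{\rm opt}}+\frac\alpha J.\qquad∎$$

Substituting Lemma 9 in Theorem 6 proves Theorem 1, as well as its extension in Section 3.3.

### B.2 Lower bound

We construct a random environment in $\mathfrak E_s$ and show that the training data are nearly independent of it. Put
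$$q=\lceil20\ln(sT)\rceil,\qquad B=\lfloor s/3\rfloor,\qquad N=\lfloor c_1H/q^7\rfloor,$$
$$\tau^2=\frac1{8B},\qquad\eta=\frac1{400Bq},\qquad K_0=\lceil120q/\eta^2\rceil,$$
where $c_1$ is a sufficiently small constant. If the constants $C$ and $c$ in Theorem 2 are respectively large and small enough, then $s$ is large and
$$N\ge8q,\quad Nq^4\le B,\quad m\le B/16,\quad B(1+N+K_0)\le s^4,\quad n\le BN/2. \tag{7}$$
We work in $\mathbb R^B\oplus(\mathbb R^N)^B$. Padding the tasks with zeros up to dimension $s^4$ does not help the learner, since the extra inputs are independent noise.

**The blocks.** For $b\le B$ and $k\le K_0$, draw independent vectors $a_{bk}$ from $\mu=\mathcal N(0,I_N/N)$. We write $\mathbb E_a$ for the expectation over this draw. Let $\mu_b$ be the uniform measure on the points $\pm a_{bk}$, so that $\mathbb E_a\mu_b=\mu$.

For $1\le l\le q$, let $G_l=\mathcal N(0,t_lI_N)$ and let $h_{bl}$ be the density of $(\mu_b-\mu)*G_l$ with respect to $G_l$. Put $\bar h_{bl}=h_{bl}1\{|h_{bl}|\le\eta\}$. Both are even functions.

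**Lemma 10.** $\mathbb E_a\int|h_{bl}-\bar h_{bl}|\,dG_l\le2^{-q}$.

*Proof.* The function $h_{bl}(u)$ is the average over $k$ of $\Lambda(a_{bk},u)-\mathbb E_a\Lambda(a_{bk},u)$, where
$$\Lambda(a,u)=\cosh(\langle a,u\rangle/t_l)\,e^{-\|a\|^2/(2t_l)}.$$
Let $a\sim\mu$ and $u\sim G_l$ be independent. Using $\cosh^qx\le\cosh qx$ and $t_l\ge q$,
$$\mathbb E\Lambda^q\le\mathbb E\,e^{q^2\|a\|^2/(2t_l)}\le(1-q/N)^{-N/2}\le e^q.$$
Apply (3) in the joint probability space of the $a_{bk}$ and $u$. It gives $\|h_{bl}\|_q\le2e\sqrt{q/K_0}\le\eta/2$. The quantity to be bounded is at most $\|h_{bl}\|_q^q/\eta^{q-1}\le2^{-q}$. ∎

On $\mathbb R^N\times\{0,\dots,q\}$ define the nonnegative measures
$$A_b=\mu_b\otimes\delta_0+\sum_{l=1}^q\big(\eta|\omega_l|-\omega_l\bar h_{bl}\big)G_l\otimes\delta_l,\qquad A=\mu\otimes\delta_0+\sum_{l=1}^q\eta|\omega_l|\,G_l\otimes\delta_l.$$
Each gives mass one to the label $0$, and total mass at most $4\eta q=1/(100B)$ to the other labels. Let $\nu_b$ and $\bar\nu$ be their normalizations to probability measures. Note that $\bar\nu$ does not depend on the $a_{bk}$.

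**The environment.** Draw $(u_b,l_b)\sim\nu_b$ independently for $b=1,\dots,B$, and call block $b$ *masked* if $l_b\ne0$. If at most $q$ blocks are masked, put
$$v=2-\frac NB\sum_bt_{l_b},$$
which lies in $[1,2]$ by (7). Otherwise put $v=1$. Draw $u_0\sim\mathcal N(0,vI_B)$ and let $\tilde w=\tau(u_0,u_1,\dots,u_B)$. The block $u_0$ compensates for the energy of the masks, and also plays the role of label noise.

The task is $w=\tilde w$ if at most $q$ blocks are masked and $\|\tilde w\|\le1$. Otherwise $w=0$. Denote its law by $\rho_a$.

**Lemma 11.** *Almost surely $\rho_a\in\mathfrak E_s$. Moreover $\mathbb E_a\Pr\{w\ne\tilde w\}\le se^{-q}$.*

*Proof.* In block $0$, take the standard basis as atoms. In block $b\ge1$, take the vectors $a_{bk}/\|a_{bk}\|$ together with an orthonormal eigenbasis of $\mathbb E[w_bw_b^\top1\{l_b\ne0\}]$, where $w_b$ is the $b$-th block of $w$. By (7) there are at most $s^4$ atoms. Encode an unmasked block by its single atom and a masked block in the eigenbasis. The code has at most $2B+qN\le s$ nonzero entries, and $\|\gamma\|=\|w\|\le1$.

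The joint law is invariant under changing the sign of any one $u_b$, or of any one coordinate of $u_0$. So entries from different blocks are uncorrelated, as are the entries of block $0$. Within a block $b\ge1$, two entries can both be nonzero only if both belong to the eigenbasis, and such entries are uncorrelated by its definition.

The probability that at least $q$ blocks are masked is at most $\binom Bq(100B)^{-q}\le100^{-q}$. By (G2), averaged over the $a_{bk}$, each block fails with probability at most $2e^{-q}$ to satisfy $\|u_b\|^2\le2$ (if unmasked) or $\|u_b\|^2\le2Nt_{l_b}$ (if masked). Likewise $\|u_0\|^2\le4B$ except with probability $e^{-q}$. Outside these events,
$$\|\tilde w\|^2\le\tau^2(4B+2B+2Nq^4)\le1.$$
A union bound completes the proof. ∎

The next proposition is the main step.

**Proposition 12.** *Let $\mathbb P_a$ be the law of $m$ examples from a task drawn from $\rho_a$. There is a law $\bar{\mathbb P}$, not depending on the $a_{bk}$, such that $\mathbb E_a\,\mathrm{TV}(\mathbb P_a,\bar{\mathbb P})\le20s^32^{-q}$.*

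*Proof.* Let $\bar{\mathbb P}$ be the law of $m$ examples from $\tilde w$ when every $\nu_b$ is replaced by $\bar\nu$. By Lemma 11, we may use $\tilde w$ in $\mathbb P_a$ as well, at a cost of $se^{-q}$.

Split the $m$-row input matrix into column blocks $X_0,X_1,\dots,X_B$, and put
$$E_b=X_bX_b^\top-\frac NBX_0X_0^\top=(X_bX_b^\top-NI)-\frac NB(X_0X_0^\top-BI).$$
Apply (G3) to $X_0$, and (G4) to every entry of the centred matrices. Except with probability $s^3e^{-q}$, we get
$$X_0X_0^\top\succeq\frac B4I,\qquad\|E_b\|\le Cm\sqrt{qN}\le\frac B{16q^3}\quad\text{for all }b. \tag{8}$$
The last inequality uses $N\le c_1s^2/(m^2q^7)$. Fix inputs satisfying (8).

We replace $\nu_b$ by $\bar\nu$ one block at a time. When treating block $b$, condition on $(u_{b'},l_{b'})$ for all other $b'\ge1$. Except with probability $100^{-q}$, fewer than $q$ of those blocks are masked. In that case, given $(u_b,l_b)=(u,l)$, the vector of responses has the law
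$$\mathcal K(u,l)=\mathcal N\Big(y_0+\tau X_bu,\ \Sigma-\tau^2t_l\frac NBX_0X_0^\top\Big).$$
Here $y_0$ and $\Sigma$ do not depend on $(u,l)$, and $\Sigma\succeq\tau^2X_0X_0^\top\succeq\tau^2BI/4$. Extend $\mathcal K$ linearly to signed measures. For each $u\in\mathbb R^N$,
$$\mathcal K\big((\delta_u*G_l)\otimes\delta_l\big)=\mathcal N\big(y_0+\tau X_bu,\ \Sigma+\tau^2t_lE_b\big).$$
By (8), the matrix $E=\tau^2\Sigma^{-1/2}E_b\Sigma^{-1/2}$ satisfies $\|E\|\le1/(4q^3)$. After an affine change of variables, Lemma 5 gives, for every $u$,
$$\Big\|\mathcal K\Big(\delta_u\otimes\delta_0-\sum_l\omega_l(\delta_u*G_l)\otimes\delta_l\Big)\Big\|_1\le6q2^{-q}. \tag{9}$$

By the definition of $h_{bl}$,
$$A_b-A=(\mu_b-\mu)\otimes\delta_0-\sum_l\omega_l\big((\mu_b-\mu)*G_l\big)\otimes\delta_l+\sum_l\omega_l(h_{bl}-\bar h_{bl})G_l\otimes\delta_l.$$
The first two terms are the integral of the measure in (9) against $\mu_b-\mu$, and $\|\mu_b-\mu\|_1\le2$. Hence, uniformly in the conditioning,
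$$\|\mathcal KA_b-\mathcal KA\|_1\le12q2^{-q}+\sum_l|\omega_l|\int|h_{bl}-\bar h_{bl}|\,dG_l.$$
By Lemma 10, the right side has expectation at most $14q2^{-q}$. The measures $\mathcal KA_b$ and $\mathcal KA$ have mass at least one, so normalizing them at most doubles their $\|\cdot\|_1$-distance. Thus $\mathrm{TV}(\mathcal K\nu_b,\mathcal K\bar\nu)\le\|\mathcal KA_b-\mathcal KA\|_1$.

Adding all contributions, the expected distance is at most
$$se^{-q}+s^3e^{-q}+B(14q2^{-q}+100^{-q})\le20s^32^{-q}.\qquad∎$$

*Proof of Theorem 2.* Projecting onto the unit ball does not increase the risk, so we may assume $\|\hat w\|\le1$. The loss is then at most $4$. Replace the training data by $T$ independent draws from $\bar{\mathbb P}$. By Proposition 12 and the choice of $q$, this changes $\mathbb E_aR_{\rho_a}$ by at most $80Ts^32^{-q}\le0.004$.

The training data are now independent of the $a_{bk}$ and of the new task, whose law is $\mathbb E_a\rho_a$. Let $\Gamma$ be the Gaussian law of $\tau(u_0,\dots,u_B)$ with independent $u_0\sim\mathcal N(0,2I_B)$ and $u_b\sim\mu$. Keep only the event that no block is masked. Since $\mathbb E_a\bigotimes_b\mu_b=\mu^{\otimes B}$, we find that, on the unit ball,
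$$\mathbb E_a\rho_a\ge\Big(1+\frac1{100B}\Big)^{-B}\Gamma\ge0.99\,\Gamma.$$

Under $\Gamma$, write $w=w'+w''$ with $w'\sim\mathcal N(0,\tau^2I/N)$ independent of $w''$. Given the $n$ inputs, the component of $w'$ orthogonal to them is independent of the responses and of the rest of $w$. Every estimator therefore satisfies
$$\mathbb E_\Gamma\|\hat w-w\|^2\ge\frac{\tau^2}N(BN-n)\ge\frac1{16}.$$
By (G2), $\Gamma\{\|w\|>1\}\le se^{-q}$. Also $\mathbb E_\Gamma\|w\|^4\le1$. By Cauchy–Schwarz, the event $\|w\|>1$ contributes at most $4\sqrt{se^{-q}}\le0.001$ to the last expectation. Altogether,
$$\mathbb E_aR_{\rho_a}\ge0.99\Big(\frac1{16}-0.001\Big)-0.004>\frac1{20}.$$
By Lemma 11, some $\rho_a\in\mathfrak E_s$ has risk greater than $1/20$. ∎

### B.3 Large training tasks

*Proof of Proposition 3.* For a sample from a task, let $z$ be the average of the vectors $y_ix_i$, and put
$$F_D(z)=\min_{\|\gamma\|_1\le\alpha}\big(\|D\gamma\|^2-2\langle D\gamma,z\rangle\big).$$
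The learner chooses $\hat D\in\mathcal D_K$ to minimize $\sum_tF_D(z_t)$ over the training tasks. On the new task it returns $\hat D\gamma$ for the minimizing $\gamma$.

We have $\|w\|^2+F_D(w)=\min_\gamma\|w-D\gamma\|^2$. Replacing $z$ by $w$ changes the objective, uniformly in $\gamma$, by at most $2\alpha\max_k|\langle De_k,z-w\rangle|$. For a fixed $D$ and a sample of size $j\in\{m,n\}$, this has expectation at most $C\alpha\sqrt{\ln K/j}$ by (G4). It follows that
$$R_\rho\le R_{\rm opt}+C\alpha\sqrt{\frac{\ln K}{\min\{m,n\}}}+\mathbb E\sup_{D\in\mathcal D_K}\Big(\mathbb EF_D(z_1)-\frac1T\sum_tF_D(z_t)\Big).$$

Now $|F_D(z)-F_{D'}(z)|\le2\alpha(\alpha+\|z\|)\|D-D'\|$ and $\mathbb E\|z\|^2\le25d$. Symmetrize with Gaussian multipliers and apply Slepian's lemma, in the form stated by Maurer et al. (2013). The last term is then at most
$$C\alpha(\alpha+\sqrt d)\,T^{-1/2}\,\mathbb E\sup_{D\in\mathcal D_K}\langle Z,D\rangle,$$
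where $Z$ is a standard Gaussian $d\times K$ matrix. The expected supremum is at most $K\sqrt d$. ∎

*Proof of Corollary 4.* The lower bounds in (a) and (b) follow from Theorem 2. The upper bound in (a) is Theorem 1(i) with $p=2\lceil\ln s\rceil$, using one example from each task. The upper bound in (c) is Proposition 3 with $\alpha=\sqrt s$.

For the lower bound in (c), take $\rho$ uniform on the unit sphere of $\mathbb R^s$, which belongs to $\mathfrak E_s$. The component of $w$ orthogonal to the inputs, within $\mathbb R^s$, has conditional mean zero given the data. The risk is therefore at least $1-n/s$. ∎
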